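\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\agr}{agr}

\begin{document}
\title{In large dimension, dephased approximate $2$-designs\\ are approximate $t$-designs for all $t$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a probability measure $\nu$ on $U(d)$ let $\delta(\nu,t)$ be the operator norm distance between its $t$-th moment operator and that of the Haar measure, and let $\delta(\nu)=\sup_t\delta(\nu,t)$. We consider $N$ qudits, $d=q^N$, and an arbitrary ensemble of gates followed by independent random phases on every qudit. For uniformly distributed phases we prove that the spectral gap $1-\delta(\nu)$ equals $1-\delta(\nu,2)$ up to a factor $1-O((\log d)^{-c})$, with absolute constants. Consequently, for circuits of Haar random gates on any architecture, the second moment gives the gap of all moments with asymptotically no loss. For Gaussian phases of variance $\epsilon^2$ we prove that the order $t$ determines the gap up to a factor $1-O(\min\{t,N\epsilon^2t,d\}^{-c})$. It follows that a Haar random gate-set $\cS$ of fixed size, subject to phase noise with $N\epsilon^2\ge d^{-1/100}$, obeys the bound $2\sqrt{|\cS|-1}/|\cS|+o(1)$ for all $t$ simultaneously, with probability tending to one as $d\to\infty$. This confirms, for weakly dephased gates, a prediction of Dulian and Sawicki. Their conjecture for noiseless gates is not proved here.
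\end{abstract}

\section{Introduction and Main Results}

The quality of an ensemble of quantum gates as an approximate $t$-design is measured by its moment operator. For a probability measure $\nu$ on $U(d)$ put
\[
T_{\nu,t}=\int U^{\otimes t}\otimes\bar U^{\otimes t}\,d\nu(U),\qquad
\delta(\nu,t)=\|T_{\nu,t}-T_{\mu,t}\|,\qquad \delta(\nu)=\sup_t\delta(\nu,t),
\]
where $\mu$ is the Haar measure. The number $1-\delta(\nu)$ is the \emph{spectral gap}. It involves infinitely many representations, whereas explicit calculations rarely go beyond $t=2$. We ask how much a small $t$ says about all the others.

Dulian and Sawicki \cite{DS} studied this question for the uniform measure $\nu_\cS$ on a \emph{Haar random gate-set} $\cS$, made of $n$ independent Haar unitaries, and on a \emph{symmetric} one, which also contains their inverses. Their random matrix model predicts that $\delta(\nu_\cS)\le(2+o(1))/\sqrt{|\cS|}$ as $d\to\infty$, and that $\delta(\nu_\cS)$ is determined at a finite order $t$. They left open whether this order can be bounded independently of $\cS$. The optimal value
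\[
\delta_{\mathrm{opt}}(\cS)=2\sqrt{|\cS|-1}/|\cS|
\]
is known to be the limit of $\delta(\nu_\cS,t)$ when $t$ is at most a small power of $d$ \cite{BC,MdlS,CGvH}. For a general measure, Varj\'u \cite{Varju} compares the gap at order $t$ with the gap at a fixed order, losing a power of $\log t$ and a constant depending on $d$. Bourgain and Gamburd \cite{BG} prove that the gap is positive for universal gates with algebraic entries.

The same question arises for random circuits \cite{BHH,CHH}. Baer and Haah \cite{BH} showed that the brickwork circuit has a constant gap. Dong and Fan \cite{DF}, using for qudits the work of Barber\`a-Rodr\'iguez et al.\ cited there, computed this gap exactly. On an open chain of at least four sites it is attained at $t=2$. A similar reduction to low order holds for Kac's walk \cite{Maslen}. Alon and Puder \cite{AP} conjectured one for all walks on $U(d)$ built from coordinate subgroups, in analogy with Aldous' conjecture \cite{CLR}. The known exact results rely on the geometry of particular walks.

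We show that, in asymptotic form, this phenomenon needs nothing but random phases. Let $\mathbb C^d=(\mathbb C^q)^{\otimes N}$ with $q\ge2$ and $N\ge1$. Every $d\ge 2$ is covered, since $N=1$ is allowed. Let
\[
\Theta=\bigotimes_{j=1}^N\mathrm{diag}\big(e^{i\theta_{j,1}},\dots,e^{i\theta_{j,q}}\big),
\]
where the $\theta_{j,a}$ are independent centred Gaussian variables of variance $\epsilon^2$. For $\epsilon=\infty$ we take them uniform on $[0,2\pi]$. The \emph{dephased ensemble} $\nu^\epsilon$ is the law of $\Theta U$, where $U\sim\nu$ is independent of $\Theta$. The total strength of the noise is
\[
\xi=N\epsilon^2 .
\]
The noise by itself produces no gap at any order, because every irreducible representation of $PU(d)$ has a vector fixed by all diagonal matrices. Throughout, $C$ and $c$ denote positive absolute constants which may change from line to line.

\begin{theorem}\label{thm:finite}
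For every probability measure $\nu$ on $U(d)$, every $\epsilon\in(0,\infty]$ and every $t\ge1$,
\[
1-\delta(\nu^\epsilon)\ \ge\ \big(1-C\min\{t,\xi t,d\}^{-c}\big)\,\big(1-\delta(\nu^\epsilon,t)\big).
\]
In particular $\delta(\nu^\epsilon)\le\delta(\nu,t)+C\min\{t,\xi t,d\}^{-c}$.
\end{theorem}

Thus in large dimension one finite order, depending only on the noise strength and the required relative accuracy, determines the gap of all dephased ensembles. With complete dephasing this order is two. We call $\nu$ \emph{locally phase invariant} if $\nu^\infty=\nu$.

\begin{theorem}\label{thm:two}
For every locally phase invariant probability measure $\nu$ on $U(d)$,
\begin{equation}\label{eq:two}
\big(1-C(\log d)^{-c}\big)\big(1-\delta(\nu,2)\big)\ \le\ 1-\delta(\nu)\ \le\ 1-\delta(\nu,2).
\end{equation}
In particular $\delta(\nu^\infty)\le\delta(\nu,2)+C(\log d)^{-c}$ for every probability measure $\nu$.
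\end{theorem}

So any approximate $2$-design on many qubits, followed by one layer of random $Z$-rotations, is an approximate $t$-design in operator norm for every $t$, with almost the same error. Since the error in \eqref{eq:two} is relative, the theorem is equally informative when the gap is small. Our first application concerns the setting of \cite{DS}.

\begin{theorem}\label{thm:haar}
Fix $n\ge2$ and let $\cS\subset U(d)$ be a (symmetric) Haar random gate-set built from $n$ independent unitaries. If $d\to\infty$ and $\xi\ge d^{-1/100}$, then with probability tending to one
\[
\sup_{t\ge1}\delta(\nu_\cS^\epsilon,t)\le\delta_{\mathrm{opt}}(\cS)+o(1).
\]
If moreover $\xi\to0$, then $\delta(\nu_\cS^\epsilon)\to\delta_{\mathrm{opt}}(\cS)$ in probability.
\end{theorem}

For qubits the noise here has $N$ effective parameters and may be exponentially small in $N$. In the next application no noise has to be added.

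\begin{theorem}\label{thm:circuits}
The inequalities \eqref{eq:two} hold for each of the following ensembles.
\begin{enumerate}
\item A product of independent Haar random gates acting on any prescribed finite sequence of subsets of the $N$ sites.
\item A Haar random gate acting on a random subset of the sites, drawn from any distribution.
\item A Haar random element of the subgroup $U(B)\subset U(d)$ acting on a random subset $B$ of the $d$ basis vectors, drawn from any distribution.
\end{enumerate}
\end{theorem}

Parts 1 and 2 extend the conclusion of \cite{DF} to all architectures, up to a factor $1-o(1)$. Part 3 concerns the walks of \cite{AP}. Their conjecture is more precise: it asserts exact equality and singles out two of the blocks of order at most two. The continuous phases can also be replaced by finitely many gates.

\begin{corollary}\label{cor:discrete}
Let $\mathcal G\subset SU(q)$ be a finite symmetric set with algebraic entries that generates a dense subgroup. There is $\delta_0<1$, depending only on $\mathcal G$, with the following property. If $\nu'$ is any ensemble $\nu$ followed by an independent uniformly random word of length $\ell$ in $\mathcal G$ on each site, then
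\[
\delta(\nu')\le\delta(\nu,2)+\delta_0^{\ell}+C(\log d)^{-c}.
\]
\end{corollary}

Theorem \ref{thm:two} fails without dephasing, since the Clifford group is a $2$-design with no gap. The order $2$ cannot be lowered, since for $N\ge2$ a layer of single-site Haar gates is a $1$-design with no gap. Some error term is needed, since the brickwork on three qubits has gap $3/5$ at $t=2$ and $1/2$ at $t=4$ \cite{DF}. We do not claim that our rates are optimal, and we obtain no gap for noiseless Haar random gate-sets.

The proofs treat a slowest eigenvector of order $t$ as a pure state of $2t$ particles. On average, the square root of the reduced state of a random quarter of the particles decays no faster than the eigenvector, and its order is about $t/2$. This lowers the order with almost no loss, provided the reduced state is nearly orthogonal to all invariant states. Dephasing guarantees that it is: it forces many additive charges of the $2t$ particles to be small, and a random sample of the particles detects this. A related mechanism, in which a subsystem reveals a global charge, underlies approximate Eastin--Knill theorems \cite{Faist}. Statements called Facts are quoted from the literature.

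\section{Moment operators}\label{sec:moments}

Let $V=\mathbb C^d$ and $\cH_t=V^{\otimes t}\otimes\bar V^{\otimes t}$. We call the $2t$ tensor factors \emph{legs}. For a set $A$ of legs, $\cH_A$ is the product of the legs in $A$. As a representation of $U(d)$, the space $\mathrm{End}(\cH_A)$ with the Hilbert--Schmidt norm $\|\cdot\|_2$ is isomorphic to $\cH_{|A|}$. We write $\pi_\lambda$ for the irreducible representation with highest weight $\lambda\in\mathbb Z^d$, and $\cP$ for the projection onto invariant vectors in any representation.

\begin{fact}[\cite{Benkart}]\label{fact:dec}
The irreducible constituents of $\cH_t$ are the $\pi_\lambda$ with $\sum_i\lambda_i=0$ and $\|\lambda\|_1\le2t$.
\end{fact}

Fix $\nu$ and $\epsilon$. Put $\delta_t=\delta(\nu^\epsilon,t)$ and $\gamma_t=1-\delta_t^2$, with $\gamma_0=1$, and define $\delta_\infty,\gamma_\infty$ in the same way from $\delta(\nu^\epsilon)$. It is enough to compare the numbers $\gamma_t$. Indeed, for $0\le\Delta\le1$,
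\begin{equation}\label{eq:convert}
\gamma_\infty\ge(1-\Delta)\gamma_t\quad\Longrightarrow\quad1-\delta_\infty\ge(1-\sqrt\Delta)(1-\delta_t),
\end{equation}
because the assumption gives $\delta_\infty\le\delta_t+\sqrt\Delta$ and hence $1+\delta_\infty\le(1+\sqrt\Delta)(1+\delta_t)$.

Let $W=U_1U_2^{-1}$ with $U_1,U_2\sim\nu^\epsilon$ independent. Then $W$ and $W^{-1}$ have the same law. For a vector $v$ in a unitary representation $\pi$ define
\[
\cE(v)=\tfrac12\,\E\|\pi(W)v-v\|^2=\langle v,(1-TT^*)v\rangle,\qquad T=\E\,\pi(U_1).
\]
By the definition of $\gamma_t$,
\begin{equation}\label{eq:poincare}
\cE(v)\ge\gamma_t\big(\|v\|^2-\|\cP v\|^2\big),\qquad v\in\cH_t.
\end{equation}
If $\gamma_t<\gamma_{t-1}$, then by Fact \ref{fact:dec} there is a copy of some $\pi_\lambda$ in $\cH_t$, with $\|\lambda\|_1=2t$, containing a unit vector $\Omega$ such that $TT^*\Omega=\delta_t^2\Omega$. Here $\delta_t>0$. We call $\Omega$ a \emph{slow mode of order $t$} and denote its reduced state on $\cH_A$ by $\rho_A$.

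\paragraph{Charges.} Label the basis of $V$ by $x=(x^1,\dots,x^N)\in\mathbb Z_q^N$. Let $f_1,\dots,f_{q-1}$ be the nonconstant real Fourier modes on $\mathbb Z_q$, orthonormal for the uniform probability measure. They satisfy $|f_l|\le\sqrt2$ and $\sum_lf_l(a)f_l(b)=q\mathbf 1_{a=b}-1$. Put
\[
z(x)=\big(f_l(x^j)\big)_{j,l}\in\mathbb R^r,\qquad r=N(q-1)\ge\log_2d.
\]
For uniformly random $x$, the vector $z(x)$ has mean zero and identity covariance. If $\agr(x,y)$ is the number of sites at which $x$ and $y$ agree, then
\begin{equation}\label{eq:agr}
\langle z(x),z(y)\rangle=q\agr(x,y)-N,\qquad|z(x)|^2=r.
\end{equation}
To a basis vector $(x_1,\dots,x_t;y_1,\dots,y_t)$ of $\cH_t$ we attach its weight $w=\sum_ie_{x_i}-\sum_ie_{y_i}\in\mathbb Z^d$ and the charges
\[
v_i=z(x_i),\qquad v_{t+i}=-z(y_i),\qquad J=\sum_{i=1}^{2t}v_i=\sum_xw_xz(x).
\]
Given a slow mode $\Omega$, let $\PP$ be the law of the outcome of measuring $\Omega$ in this basis. Let $\bP$ be the corresponding law for the Haar average of $|\Omega\rangle\langle\Omega|$. By Schur's lemma this average is the maximally mixed state on the copy of $\pi_\lambda$ containing $\Omega$.

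\begin{lemma}\label{lem:charge}
For a slow mode of order $t$ we have $\E_\PP|J|^2\le2r\xi^{-1}\log\delta_t^{-2}$. If $\epsilon=\infty$, then $J=0$ almost surely under $\PP$.
\end{lemma}
\begin{proof}
The gate $\Theta$ multiplies a basis vector by $\exp(i\sum_{j,a}\theta_{j,a}n_{j,a})$, where $n_{j,a}=\sum_{x:x^j=a}w_x$. Since $\sum_an_{j,a}=0$, we have $|J|^2=q\sum_{j,a}n_{j,a}^2$. Hence $T=DT_{\nu,t}$ on $\cH_t$, where $D=\exp(-\epsilon^2|J|^2/2q)$. For $\epsilon=\infty$, $D$ is the projection onto $\{J=0\}$. Now $\delta_t^2\Omega=DT_{\nu,t}T^*\Omega$ and $\|T^*\Omega\|=\delta_t$. For $\epsilon=\infty$ this puts $\Omega$ in the range of $D$. For finite $\epsilon$ it gives
\[
\E_\PP\exp(\epsilon^2|J|^2/q)=\|D^{-1}\Omega\|^2\le\delta_t^{-2}.
\]
Apply Jensen's inequality and $q\le2r/N$.
\end{proof}

\section{Tools}\label{sec:tools}

We use one inequality from quantum information theory and two forms of the Berry--Esseen theorem.

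\begin{fact}[\cite{Lieb,Uhlmann}]\label{fact:mono}
The affinity $\Tr\sqrt\rho\sqrt{\rho'}$ of two states does not decrease when the same quantum channel is applied to both.
\end{fact}

\begin{fact}[\cite{Bolthausen}]\label{fact:bolt}
Let $(a_{xy})$ be a real $d\times d$ matrix with zero row and column sums, and let $v=\frac1{d-1}\sum a_{xy}^2>0$. For a uniformly random permutation $\varsigma$, the variable $v^{-1/2}\sum_xa_{x\varsigma(x)}$ has mean zero and variance one. Its Kolmogorov distance to the standard normal law is at most $Cd^{-1}v^{-3/2}\sum|a_{xy}|^3$.
\end{fact}

\begin{fact}[\cite{Bentkus}]\label{fact:bent}
Let $X_i$ be independent centred vectors in $\mathbb R^s$ whose sum has invertible covariance $G$, and let $\zeta$ be a centred Gaussian vector with covariance $G$. The probabilities that $\sum X_i$ and $\zeta$ lie in a given convex set differ by at most $Cs^{1/4}\sum\E|G^{-1/2}X_i|^3$.
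\end{fact}

\section{Reduced states of a slow mode}\label{sec:reduced}

The next lemma combines the inequality of Araki and Yamagami \cite{AY}, which is the case $p=1$, with the Stroock--Varopoulos inequality \cite{Varopoulos}.

\begin{lemma}\label{lem:power}
For a slow mode of order $t$, a set $A$ of legs and $p\ge1$,
\[
\cE\big(\rho_A^{p/2}\big)+\cE\big(\rho_{A^c}^{p/2}\big)\le\frac{2p^2}{2p-1}\,\gamma_t\Tr\rho_A^p .
\]
\end{lemma}
\begin{proof}
View $\Omega$ as an operator $X:\overline{\cH_{A^c}}\to\cH_A$, so that $XX^*=\rho_A$ and $X^*X=\overline{\rho_{A^c}}$. On $\cH_A\oplus\overline{\cH_{A^c}}$ consider
\[
M=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad|M|^p=\rho_A^{p/2}\oplus\overline{\rho_{A^c}}^{\,p/2}.
\]
Let $M'$ be the conjugate of $M$ by the action of $W$. The eigenvalue equation says that $\E M'=(1-\gamma_t)M$. Put $h(a)=\mathrm{sgn}(a)|a|^{2p-1}$. For real $a,b$, the Cauchy--Schwarz inequality gives
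\[
(|a|^p-|b|^p)^2\le\Big(\int_b^ap|u|^{p-1}du\Big)^2\le\frac{p^2}{2p-1}(a-b)\big(h(a)-h(b)\big).
\]
Apply this to each pair of eigenvalues of $M$ and $M'$, multiply by the squared overlap of the eigenvectors, and sum. The result is
\[
\big\||M|^p-|M'|^p\big\|_2^2\le\frac{p^2}{2p-1}\Tr\big[(M-M')(h(M)-h(M'))\big].
\]
The expectation of the left side is $2\cE(\rho_A^{p/2})+2\cE(\rho_{A^c}^{p/2})$. Since $W$ and $W^{-1}$ have the same law, the expectation of the trace is $2\gamma_t\Tr|M|^{2p}=4\gamma_t\Tr\rho_A^p$.
\end{proof}

Now let $A$ be random, containing each leg independently with probability $\alpha\le1/2$. We extend $\PP$ and $\bP$ so that $A$ is independent of the measurement outcome.

\begin{lemma}\label{lem:sample}
Consider a slow mode of order $t$. Let $\cB$ be an event determined by $A$ and by the outcomes on the legs in $A$. Then for every integer $t'\ge0$,
\[
\gamma_t\ge\gamma_{t'}\Big(1-\PP(|A|>t')-\sqrt{\PP(\cB)}-\sqrt{\bP(\cB^c)}\Big).
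\]
\end{lemma}
\begin{proof}
As $\alpha\le1/2$, there is a random set $A'\subset A^c$ with the same law as $A$. For any state $\rho$, $\cE(\sqrt\rho)$ is one minus the mean affinity of $\rho$ and its conjugate by $W$. Partial traces commute with the group action, so Fact \ref{fact:mono} gives $\cE(\sqrt{\rho_{A'}})\le\cE(\sqrt{\rho_{A^c}})$. By Lemma \ref{lem:power} with $p=1$, and then by \eqref{eq:poincare},
\[
\gamma_t\ge\E_A\,\cE(\sqrt{\rho_A})\ge\gamma_{t'}\Big(1-\PP(|A|>t')-\E_A\|\cP\sqrt{\rho_A}\|_2^2\Big).
\]
The number $\|\cP\sqrt{\rho_A}\|_2^2$ is the mean affinity of $\rho_A$ and its conjugate by a Haar unitary. Apply Fact \ref{fact:mono} to the measurement of the legs in $A$, and then concavity of the square root. Writing $\omega$ for the outcomes on $A$, we obtain
\[
\|\cP\sqrt{\rho_A}\|_2^2\le\sum_\omega\sqrt{\PP(\omega|A)\,\bP(\omega|A)}\le\sqrt{\PP(\cB|A)}+\sqrt{\bP(\cB^c|A)}.
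\]
The last step is Cauchy--Schwarz on $\cB$ and on $\cB^c$. Averaging over $A$ finishes the proof.
\end{proof}

\section{Weights of irreducible representations}\label{sec:weights}

To use Lemma \ref{lem:sample} we need to know the charges under $\bP$, uniformly in the shape of $\lambda$. In this section $\sum_i\lambda_i=0$, $\|\lambda\|_1=2t>0$ and
\[
m=\min\{t,d\}.
\]
Expectations refer to $\bP$, under which $w$ is a uniformly random weight of $\pi_\lambda$ counted with multiplicity.

\begin{lemma}\label{lem:weights}
Let $\sigma^2=\E|w|^2$. Then
\[
\sigma^2\ge\tfrac23\max\{t,4t^2/d^2\},\qquad\E\|w\|_4^4\le C\sigma^4/m,\qquad\Var|w|^2\le C\sigma^4/m.
\]
\end{lemma}
\begin{proof}
Let $E_{xy}$ be the image of the matrix unit $e_{xy}$ in the Lie algebra representation. Let $\tau$ be the normalized trace on $\mathrm{End}(\pi_\lambda)$, with norm $\|F\|_\tau^2=\tau(F^*F)$. We identify $w_x$ with $E_{xx}$. The Casimir operator $\sum E_{xy}E_{yx}$ equals
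\[
c_\lambda=\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)\ge4t^2/d+dt.
\]
For the second term we kept only the pairs with $\lambda_i>0\ge\lambda_j$.

The form of the Casimir operator acting on $\mathrm{End}(\pi_\lambda)$ is $\cD(F,F')=\sum_{x,y}\tau([E_{xy},F]^*[E_{xy},F'])$. The Casimir operator is at least $d$ on each nontrivial constituent, and equals $2d$ on the adjoint representation. Therefore
\begin{equation}\label{eq:casimir}
\|F-\tau(F)\|_\tau^2\le\cD(F,F)/d,\qquad\cD(w_x,F)=2d\,\tau(w_xF).
\end{equation}
For real functions of the weight, with $\nabla_{xy}f(w)=f(w+e_x-e_y)-f(w)$,
\[
\cD(f,g)=\sum_{x\ne y}\tau\big(E_{yx}E_{xy}\,\nabla_{xy}f\,\nabla_{xy}g\big).
\]
The operators $E_{yx}E_{xy}$ are positive and commute with $w$. The terms $(x,y)$ and $(y,x)$ are equal, by cyclicity of the trace. Put $R=\sum_{y\ne1}E_{y1}E_{1y}$ and $M_k=\E w_1^k$. Taking $F=w_1$ and $F=w_1^3$ in \eqref{eq:casimir} gives
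\begin{equation}\label{eq:m4}
dM_2=\tau(R),\qquad dM_4=\tau\big(R(3w_1^2+3w_1+1)\big).
\end{equation}
By symmetry $\tau(R)+M_2=c_\lambda/d$. Hence $\sigma^2=dM_2=c_\lambda/(d+1)$, which proves the first claim. Since $w_1$ is an integer, $3w_1^2+3w_1+1\le6w_1^2+1$. So $dM_4\le6\|R\|_\tau\sqrt{M_4}+dM_2$, and
\begin{equation}\label{eq:m4b}
M_4\le36\|R\|_\tau^2/d^2+2M_2.
\end{equation}

To bound $\|R\|_\tau$, consider the invariant Hermitian operator $K=\sum e_{xy}\otimes E_{yx}$ on $V\otimes\pi_\lambda$. On the constituent $\pi_{\lambda+e_i}$ it equals $\frac12(c_{\lambda+e_i}-c_\lambda-d)=\lambda_i-i+1$. Thus $\|K\|^2\le2(c_\lambda+d^2)$. Write $K^2=\sum e_{xy}\otimes F_{xy}$. Then $F_{11}=R+w_1^2$ and $\sum_xF_{xx}=c_\lambda$. The linear map $e_{yx}\mapsto F_{xy}$ is equivariant, so by Schur's lemma it is a multiple of an isometry on traceless matrices. It follows that
\[
\Big\|F_{11}-\frac{c_\lambda}d\Big\|_\tau^2=\frac{d-1}d\|F_{12}\|_\tau^2\le\frac1d\sum_y\|F_{1y}\|_\tau^2=\frac1d\,\tau\big((K^4)_{11}\big)\le\frac{\|K\|^2c_\lambda}{d^2}.
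\]
Hence $\|R\|_\tau^2\le\|F_{11}\|_\tau^2\le3c_\lambda^2/d^2+2c_\lambda$. By \eqref{eq:m4b}, $M_4\le C(M_2^2+M_2)$, and so
\[
\E\|w\|_4^4=dM_4\le C(\sigma^4/d+\sigma^2)\le C\sigma^4/m.
\]
Finally, $\nabla_{xy}|w|^2=\nabla_{xy}w_x^2+\nabla_{xy}w_y^2$. Using \eqref{eq:casimir} and \eqref{eq:m4},
\[
\Var|w|^2\le\frac2d\sum_x\cD(w_x^2,w_x^2)=4\tau\big(R(2w_1+1)^2\big)\le\frac{16}3\,dM_4.\qedhere
\]
\end{proof}

Choose any $s\ge1$ of the $r$ coordinates of the charges, and denote restriction to them by a tilde. Thus $\tilde v_i,\tilde J\in\mathbb R^s$ and $|\tilde v_i|^2\le2s$. Put
\[
G=\frac1{2t}\sum_{i=1}^{2t}\tilde v_i\tilde v_i^{\,T}.
\]

\begin{lemma}\label{lem:twirl}
We have $\E\|G-I\|_2^2\le Cs^2/m$ and
\[
\bP\big(|\tilde J|^2\le s\sigma^2/2\big)\le e^{-s/25}+Ce^sm^{-1/4}.
\]
\end{lemma}
\begin{proof}
Each entry of $G-I$ has the form $\frac1{2t}\sum_i(h(x_i)+h(y_i))$ with $\sum_xh(x)=0$ and $|h|\le2$. An invariant state of two legs of the same type is $aI+b\,\mathrm{SWAP}$, where $a\ge|b|$ and $ad^2+bd=1$. So $\E h(x_i)h(x_j)=b\sum_xh(x)^2\le4/d$ for $i\ne j$, and likewise for the $y_i$. The mean square of each entry is therefore at most $4/t+4/d$.

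The law of $w$ is invariant under permutations of the coordinates. Condition on the orbit $\mathcal O$ of $w$, and assume $w\neq0$. For $0\ne\theta\in\mathbb R^s$ apply Fact \ref{fact:bolt} to $a_{xy}=\langle\theta,\tilde z(x)\rangle w_y$. The variable $\langle\theta,\tilde J\rangle$ has variance $\frac d{d-1}|\theta|^2|w|^2$. After standardization, its Kolmogorov distance to the normal law is at most
\[
C\sqrt s\,\|w\|_3^3/|w|^3\le\beta:=C\sqrt s\,\|w\|_4^2/|w|^2 .
\]
By Chebyshev's inequality the two distribution functions differ at a point $a$ by at most $\min\{\beta,a^{-2}\}$. Their $L^1$ distance is thus at most $4\sqrt\beta$, and the characteristic functions differ at $u$ by at most $4|u|\sqrt\beta$. Averaging over a standard Gaussian $\theta$ gives
\[
\E\big[e^{-|\tilde J|^2/2|w|^2}\,\big|\,\mathcal O\big]=\E_\theta\,\E\big[e^{i\langle\theta,\tilde J\rangle/|w|}\,\big|\,\mathcal O\big]\le2^{-s/2}+Cs\,\|w\|_4/|w|.
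\]
By Lemma \ref{lem:weights}, $|w|^2\ge\frac56\sigma^2$ except with probability $C/m$, and $\E\|w\|_4\le C\sigma m^{-1/4}$. When $|w|^2\ge\frac56\sigma^2$, the event in the lemma implies $|\tilde J|^2/2|w|^2\le0.3s$. By Markov's inequality its probability is at most $C/m+e^{0.3s}(2^{-s/2}+Csm^{-1/4})$, which gives the claim.
\end{proof}

\section{Lowering the order}\label{sec:lowering}

\subsection{From all orders to a finite order}

\begin{lemma}\label{lem:step}
If $\gamma_t<\gamma_{t-1}$ and $t'=\lfloor\frac34\min\{t,d^2\}\rfloor$, then
\[
\gamma_t\ge\big(1-C\min\{t,\xi t,d\}^{-c}\big)\gamma_{t'}.
\]
\end{lemma}
\begin{proof}
We may assume that $m=\min\{t,d\}$ and $\xi t$ are large. We may also assume that $\delta_t^2\ge1/(\xi t)$, since otherwise $\gamma_t\ge1-1/(\xi t)$. For $\epsilon=\infty$, all error terms containing $\xi$ are to be read as zero. Take a slow mode of order $t$ and set
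\[
k=\tfrac12\min\{t,d^2\}\ge\tfrac m2,\qquad\alpha=\frac k{2t}\le\frac14,\qquad s=\big\lfloor\tfrac18\log m\big\rfloor\le r,\qquad\kappa=10^{-3}.
\]
The random set $A$ has mean size $k$, so $\PP(|A|>t')\le4/k$. Choose the $s$ coordinates of $J$ with the smallest mean squares under $\PP$. Lemma \ref{lem:charge} gives $\E_\PP|\tilde J|^2\le2s\xi^{-1}\log(\xi t)$. Define
\[
Y=\frac1{\sqrt{(1-\alpha)k}}\sum_{i\in A}\tilde v_i,\qquad G_A=\frac1k\sum_{i\in A}\tilde v_i\tilde v_i^{\,T},
\]
\[
\cB=\big\{\|G_A-I\|\le2\kappa\ \text{ and }\ |Y|^2>1.01s\big\}.
\]
By Lemma \ref{lem:sample} it suffices to bound $\PP(\cB)$ and $\bP(\cB^c)$ by $C\min\{m,\xi t\}^{-c}$.

Condition on the outcomes on all $2t$ legs, so that only $A$ is random. Then $G_A$ has mean $G$ and $\E_A\|G_A-G\|_2^2\le4s^2/k$. Hence, under both laws,
\begin{equation}\label{eq:gram}
\|G_A-G\|\le\kappa\quad\text{except with probability }Cs^2/m.
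\end{equation}
The vector $Y$ has conditional covariance $G$ and a conditional mean $b$ satisfying
\[
|b|^2=\frac k{4t^2(1-\alpha)}|\tilde J|^2\le\frac{|\tilde J|^2}{6t}.
\]
Lemma \ref{lem:weights} gives $k\sigma^2/4t^2\ge1/12$. So Markov's inequality and Lemma \ref{lem:twirl} yield
\begin{equation}\label{eq:means}
\PP\big(|b|^2>\kappa^2s\big)\le C\,\frac{\log(\xi t)}{\xi t},\qquad\bP\big(|b|^2<s/24\big)\le Cm^{-c}.
\end{equation}

Suppose that $\|G-I\|\le3\kappa$, and let $\zeta$ be a centred Gaussian vector with covariance $G$. Except with probability $Ce^{-cs}$,
\[
\big||\zeta|^2-s\big|\le4\kappa s,\qquad|\langle\zeta,b\rangle|\le\kappa\sqrt s\,|b|.
\]
These inequalities imply $|b+\zeta|^2\le1.01s$ if $|b|^2\le\kappa^2s$, and $|b+\zeta|^2>1.01s$ if $|b|^2\ge s/24$. Apply Fact \ref{fact:bent} to $X_i=(\mathbf 1_{i\in A}-\alpha)\tilde v_i/\sqrt{(1-\alpha)k}$. It lets us replace $b+\zeta$ by $Y$ at the cost $Cs^{7/4}k^{-1/2}$. Thus, whenever $\|G-I\|\le3\kappa$, the following hold except with conditional probability $Cm^{-c}$:
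\begin{equation}\label{eq:test}
|b|^2\le\kappa^2s\ \Rightarrow\ |Y|^2\le1.01s,\qquad\qquad|b|^2\ge s/24\ \Rightarrow\ |Y|^2>1.01s.
\end{equation}

Under $\PP$, the event $\cB$ together with \eqref{eq:gram} forces $\|G-I\|\le3\kappa$. The first parts of \eqref{eq:means} and \eqref{eq:test} then give $\PP(\cB)\le Cm^{-c}+C\log(\xi t)/(\xi t)$. Under $\bP$, Lemma \ref{lem:twirl} gives $\|G-I\|\le\kappa$ except with probability $Cs^2/m$. With \eqref{eq:gram} and the second parts of \eqref{eq:means} and \eqref{eq:test}, this gives $\bP(\cB^c)\le Cm^{-c}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Fix $u>t$ and let $u_0$ be the least index with $\gamma_{u_0}=\gamma_u$. As long as $u_i>t$, apply Lemma \ref{lem:step} at order $u_i$, and let $u_{i+1}$ be the least index with $\gamma_{u_{i+1}}=\gamma_{u_i'}$. Since $u_{i+1}\le\frac34\min\{u_i,d^2\}$, the process stops after $l\le C\log d$ steps, at an index $u_l\le t$. The relative losses sum to at most
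\[
C\sum_{i<l}\big(u_i^{-c}+(\xi u_i)^{-c}+d^{-c}\big)\le C\big(t^{-c}+(\xi t)^{-c}+d^{-c}\log d\big).
\]
This bound does not depend on $u$, and $\gamma_{u_l}\ge\gamma_t$. After decreasing $c$ we obtain
\begin{equation}\label{eq:gammafinite}
\gamma_\infty\ge\big(1-C\min\{t,\xi t,d\}^{-c}\big)\gamma_t.
\end{equation}
Now use \eqref{eq:convert}. The last assertion of the theorem follows from $\delta(\nu^\epsilon,t)\le\delta(\nu,t)$.
\end{proof}

\subsection{From a finite order to order two}

For small $t$ a reduced state can have a large invariant component, so Lemma \ref{lem:sample} would lose a constant factor. However, part of the reduced state of two legs is concentrated on a very small subspace. Raising the state to a power slightly above one makes this part dominant, and by Lemma \ref{lem:power} this costs very little.

\begin{proof}[Proof of Theorem \ref{thm:two}]
The upper bound is immediate. For the lower bound take $\epsilon=\infty$, so that $\nu^\epsilon=\nu$. Put $L=\log d$, which we may assume to be large, and $t_0=\lfloor L^{1/6}\rfloor$. By \eqref{eq:gammafinite},
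\begin{equation}\label{eq:t0}
\gamma_{t_0}\le(1+CL^{-c})\gamma_\infty .
\end{equation}
In view of \eqref{eq:convert} we are done if $\gamma_{t_0}=\gamma_2$. Otherwise there is a slow mode of some order $3\le t\le t_0$ with $\gamma_t=\gamma_{t_0}$.

\emph{A correlated pair of legs.} Under $\PP$ we have $0=\langle v_1,J\rangle=r+\sum_{i\ge2}\langle v_1,v_i\rangle$. So for some $i\ge2$ the event $|\langle v_1,v_i\rangle|\ge r/2t$ has probability at least $1/2t$. Let $A=\{1,i\}$, and let $Q$ be the diagonal projection on $\cH_A$ describing this event. Then $\Tr\rho_AQ\ge1/2t$.

Put $u=d^{-2}\Tr Q$. By \eqref{eq:agr}, $u$ is at most the probability that independent uniform $x,y$ satisfy $|\agr(x,y)/N-1/q|\ge1/4t$. If $q\le(4et)^2$, then $N\ge cL/t$, and Hoeffding's inequality gives $u\le2e^{-N/8t^2}\le2e^{-cL/t^3}$. If $q>(4et)^2$, the event requires $\agr(x,y)\ge j=\lceil N/4t\rceil$, so
\[
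u\le\binom Njq^{-j}\le(4et/q)^j\le q^{-j/2}\le e^{-L/8t}.
\]
In both cases $u\le2e^{-c\sqrt L}$. Take $p=1+L^{-1/4}\le2$. H\"older's inequality and concavity give, respectively,
\begin{equation}\label{eq:traces}
\Tr\rho_A^p\ge(2t)^{-p}(ud^2)^{1-p},\qquad\Tr\rho_A^{p/2}\le d^{2-p}.
\end{equation}
The same bounds hold for $\rho_{A^c}$, which has the same nonzero eigenvalues.

\emph{The invariant components.} Suppose that $\pi_\lambda$ occurs in $\pi_\eta\otimes\pi_{\eta'}$, where $\pi_\eta\subset\cH_A$ and $\pi_{\eta'}\subset\cH_{A^c}$. Then $\lambda$ is the sum of a weight of $\pi_\eta$ and a weight of $\pi_{\eta'}$, and so
\[
2t=\|\lambda\|_1\le\|\eta\|_1+\|\eta'\|_1\le|A|+|A^c|=2t.
\]
Thus $\rho_A$ and $\rho_{A^c}$ are supported on constituents whose highest weights have $\ell^1$ norm $2$ and $2t-2$, respectively. These norms lie in $[2,d-2]$, so no such constituent restricts on $SU(d)$ to the trivial representation, to $V$ or to $\bar V$. The Weyl dimension formula is increasing in the differences $\eta_j-\eta_{j+1}$. Each such constituent is therefore at least as large as one of $\mathrm{Sym}^2V$, the adjoint representation, or $\Lambda^jV$ with $2\le j\le d-2$. Its dimension is thus at least $d^2/4$.

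If $X\ge0$ is supported on these constituents, then every nonzero eigenvalue of $\cP X$ has multiplicity at least $d^2/4$. Hence $\|\cP X\|_2^2\le4(\Tr X)^2/d^2$. For $X=\rho_A^{p/2}$ and $X=\rho_{A^c}^{p/2}$, the bounds \eqref{eq:traces} give
\[
\frac{\|\cP X\|_2^2}{\|X\|_2^2}\le16t^2u^{p-1}\le CL^{1/3}e^{-cL^{1/4}}\le\frac CL.
\]

\emph{Conclusion.} Apply \eqref{eq:poincare} to both terms in Lemma \ref{lem:power}, using $\gamma_{2t-2}\ge\gamma_\infty$ for the second. Since $p^2/(2p-1)\le1+(p-1)^2$, we obtain
\[
(1-C/L)(\gamma_2+\gamma_\infty)\le2(1+L^{-1/2})\gamma_{t_0}.
\]
With \eqref{eq:t0} this gives $\gamma_2\le(1+CL^{-c})\gamma_\infty$, and \eqref{eq:two} follows from \eqref{eq:convert}. For the last assertion apply \eqref{eq:two} to $\nu^\infty$.
\end{proof}

\section{Haar random gate-sets and random circuits}\label{sec:applications}

\subsection{Haar random gate-sets}

\begin{fact}[\cite{MdlS}]\label{fact:strong}
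Let $U_1,\dots,U_n\in U(d)$ be independent Haar unitaries, let $f$ be a fixed noncommutative $*$-polynomial, and let $0<a<1/42$. As $d\to\infty$, the norm $\|f(\pi_\lambda(U_1),\dots,\pi_\lambda(U_n))\|$ converges in probability to the norm of $f$ in free Haar unitaries, uniformly over $0<\|\lambda\|_1\le d^a$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:haar}]
For free Haar unitaries $u_i$ one has $\|\sum u_i\|=2\sqrt{n-1}$ \cite{AO} and $\|\sum(u_i+u_i^*)\|=2\sqrt{2n-1}$ \cite{Kesten}. Take $t=\lfloor d^{1/50}\rfloor$. By Facts \ref{fact:dec} and \ref{fact:strong}, both $\delta(\nu_\cS,t)$ and $\delta(\nu_\cS,1)$ converge in probability to $\delta_{\mathrm{opt}}(\cS)$. Since $\min\{t,\xi t,d\}\to\infty$, Theorem \ref{thm:finite} gives the upper bound. On $\cH_1$ we have $|J|^2\le4r$, so the operator $D$ from the proof of Lemma \ref{lem:charge} is at least $e^{-2\xi}$. Hence $\delta(\nu_\cS^\epsilon)\ge e^{-2\xi}\delta(\nu_\cS,1)$, which gives the matching lower bound when $\xi\to0$.
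\end{proof}

\subsection{Random circuits}

\begin{proof}[Proof of Theorem \ref{thm:circuits}]
In case 1, if some site is never acted on, then $\delta(\nu,1)=1$ and there is nothing to prove. Otherwise a phase gate on any site is absorbed by the last Haar gate acting on that site. So $\nu$ is locally phase invariant, and Theorem \ref{thm:two} applies.

We treat cases 2 and 3 together. Let $j$ range over sites in case 2, and over basis vectors in case 3. In case 3 we use the factorization with $N=1$ and $q=d$. The moment operator is $T=\sum_Bp_BP_B$, where $p_B$ is the probability of the subset $B$ and $P_B$ is the projection onto the vectors invariant under the corresponding subgroup. Write $P_j=P_{\{j\}}$. If $j\in B$, then $P_jP_B=P_BP_j=P_B$. If $j\notin B$, the two subgroups commute. So the $P_j$ commute with each other and with $T$.

Put $\Pi=\prod_jP_j$ and $p(j)=\sum_{B\ni j}p_B$. On the kernel of $P_j$ we have $0\le T\le1-p(j)$. There is a nonzero traceless matrix fixed by all $P_B$ with $j\notin B$: a traceless matrix on the site $j$ in case 2, and $e_{jj}-I/d$ in case 3. Hence $1-p(j)\le\delta(\nu,1)$, and therefore $\|(1-\Pi)T\|\le\delta(\nu,1)$ at every order.

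The remaining part $\Pi T$ is the moment operator of a locally phase invariant measure $\nu'$ with $\delta(\nu',2)\le\delta(\nu,2)$. We have shown that $\delta(\nu)\le\max\{\delta(\nu'),\delta(\nu,1)\}$. Theorem \ref{thm:two} applied to $\nu'$ gives \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:discrete}]
The products of two elements of $\mathcal G$ have algebraic entries and generate a dense subgroup of $SU(q)$. By the theorem of Bourgain and Gamburd \cite{BG}, their averaging operator has a spectral gap. So the averaging operator of $\mathcal G$ has norm at most some $\delta_0<1$ in all nontrivial irreducible representations of $SU(q)$. The averaging operators on different sites commute. The moment operator of the layer of random words is therefore within $\delta_0^\ell$ of the projection $\Pi$ given by a layer of single-site Haar gates. Replacing the words by Haar gates produces a locally phase invariant ensemble whose error at order two is at most $\delta(\nu,2)$. Theorem \ref{thm:two} finishes the proof.
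\end{proof}

\end{document}
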